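# On the Hardness of Adversarial Ensemble Diversity: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The diversity of an adversarial ensemble is the average adversarial loss of its members minus the adversarial loss of the ensemble. Guo, Qian, Gao and Zhou (2025) proved that it is NP-hard to calculate this quantity for two ReLU networks, under squared loss and $l_p$ perturbations. We give a self-contained proof in a few lines. It pairs a network with its negative, and reads truth values from the signs of the input, so that nothing has to force the input to be Boolean. One instance with three hidden layers works for all $p\in[1,\infty]$. Its diversity is either zero or a known positive number, so approximation within any factor is also NP-hard. A second short argument proves hardness for one hidden layer, even when both individual adversarial losses are known.

## 1. Introduction

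Diversity explains why an ensemble can predict better than its members. For squared loss on a clean example, the gain over the average member equals the variance of the predictions (Krogh & Vedelsby, 1994), and similar identities hold for other losses (Wood et al., 2023). Several defenses against adversarial examples therefore train their base learners to be diverse (Kariyappa & Qureshi, 2019; Pang et al., 2019).

Guo et al. (2025, Theorem 3.1) showed that the adversarial counterpart of this gain is NP-hard to calculate, already for two ReLU networks. This theorem motivates their first-order decompositions of diversity, and it is the result that we reprove. Their proof has two stages. The first analyzes a composition of five maps to establish hardness for one network. The second builds two further networks on an enlarged input space and compares three adversarial losses. Related reductions for the verification of a single network rely on gadgets that force inputs to be Boolean (Katz et al., 2017; Sälzer & Lange, 2022; Nguyen, 2026), or on cut problems (Froese et al., 2024).

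We ask how little is needed to prove the theorem, and make two contributions:

- We prove the full theorem by one direct reduction from 3-SAT, with no auxiliary lemma. The reduction has no clipping, no max or min gadget, no Boolean gadget and no extra input coordinate. It also gives constant depth and hardness of approximation.
- We show separately that the problem remains NP-hard for networks with one hidden layer whose individual adversarial losses are known.

Section 2 fixes notation. Section 3 contains the complete proof and compares it with earlier ones. Section 4 treats one hidden layer, and Section 5 concludes.

## 2. Preliminary

Write $\sigma(u)=\max\{u,0\}$. A *ReLU network* alternates affine maps with coordinatewise applications of $\sigma$, and ends with a real-valued affine map. It is specified by its rational weights and biases.

For $p\in[1,\infty]$ and $\epsilon>0$, let $\Delta_p^\epsilon=\{\boldsymbol\delta:\|\boldsymbol\delta\|_p\le\epsilon\}$. Given networks $f_1,f_2$ with ensemble $\bar f=(f_1+f_2)/2$, their *diversity* on an example $(\boldsymbol x,y)$ is

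$$
\mathrm{Div}=\frac12\sum_{k=1}^2\max_{\boldsymbol\delta\in\Delta_p^\epsilon}\big(f_k(\boldsymbol x+\boldsymbol\delta)-y\big)^2-\max_{\boldsymbol\delta\in\Delta_p^\epsilon}\big(\bar f(\boldsymbol x+\boldsymbol\delta)-y\big)^2 .
\tag{1}
$$

We take $\epsilon$ to be rational. Section 3.1 explains why this loses nothing.

A 3-CNF formula $\phi=C_1\wedge\dots\wedge C_s$ has variables $v_1,\dots,v_r$, and each clause $C_i$ is a disjunction of at most three distinct literals. Deciding whether $\phi$ is satisfiable is NP-complete (Cook, 1971; Karp, 1972). This is the only external result used to prove Theorem 3.1.

For $\boldsymbol z\in\mathbb R^r$ and a literal $q$, we write $z_q=z_j$ if $q=v_j$, and $z_q=-z_j$ if $q=\neg v_j$.

## 3. Theoretical Analysis on Hardness

### 3.1. Hardness w.r.t. squared loss

The first assertion below is the theorem of Guo et al. (2025), and the second is the sharper form that we prove.

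**Theorem 3.1.** *For every $p\in[1,\infty]$ and $\epsilon>0$, it is NP-hard to calculate the diversity (1) of two ReLU networks. More precisely, a 3-CNF formula $\phi$ with $r$ variables can be transformed in polynomial time into two networks with three hidden layers such that, on the example $(\boldsymbol 0,0)$,*

$$
\mathrm{Div}=\begin{cases}(\epsilon/r)^2&\text{if }\phi\text{ is satisfiable,}\\ 0&\text{otherwise.}\end{cases}
$$

The idea is that the signs of any real vector define an assignment, and a literal that is false under this assignment is sent to exactly zero by $\sigma$. One false clause can then switch off the whole network.

*Proof.* Let $t=\epsilon/r$, and define

$$
h_i(\boldsymbol z)=\sigma\Big(t-\sum_{q\in C_i}\sigma(z_q)\Big),
\qquad
g(\boldsymbol z)=\sigma\Big(t-\sum_{i=1}^s h_i(\boldsymbol z)\Big).
\tag{2}
$$

As written, $g$ is a ReLU network with hidden layers of widths $2r$, $s$ and $1$, weights in $\{0,\pm1\}$ and biases in $\{0,t\}$. It can thus be built in polynomial time. Since every $h_i\ge0$, we have $0\le g\le t$. Take $f_1=g$ and $f_2=-g$. Then $\bar f=0$, and on the example $(\boldsymbol 0,0)$ Eqn. (1) becomes

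$$
\mathrm{Div}=\max_{\boldsymbol\delta\in\Delta_p^\epsilon}g(\boldsymbol\delta)^2 .
$$

Suppose that $\phi$ has a satisfying assignment. Set $\delta_j=t$ if $v_j$ is true and $\delta_j=-t$ otherwise, so that $\|\boldsymbol\delta\|_p\le\|\boldsymbol\delta\|_1=\epsilon$. Every clause has a literal $q$ with $\delta_q=t$. Hence every $h_i(\boldsymbol\delta)=0$, so $g(\boldsymbol\delta)=t$ and $\mathrm{Div}=t^2$.

Suppose that $\phi$ is unsatisfiable. Given any $\boldsymbol\delta$, declare $v_j$ true exactly when $\delta_j>0$. Some clause $C_i$ is false under this assignment, so $\delta_q\le0$ for all $q\in C_i$. Hence $h_i(\boldsymbol\delta)=t$ and $g(\boldsymbol\delta)=0$. As $\boldsymbol\delta$ was arbitrary, $\mathrm{Div}=0$. ∎

The choices of example and radius are immaterial. For any rational example $(\boldsymbol x,y)$ with $\boldsymbol x\in\mathbb Q^r$, the networks $\boldsymbol z\mapsto y\pm g(\boldsymbol z-\boldsymbol x)$ have the same diversity. Also, the dichotomy between $t^2$ and $0$ uses only $0<t\le\epsilon/r$. For a fixed irrational $\epsilon$, one can therefore take $t=\epsilon'/r$ with a fixed rational $\epsilon'\in(0,\epsilon)$.

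Because the diversity takes only two values, we also obtain hardness of approximation.

**Corollary 3.2.** *For every $p\in[1,\infty]$ and $\epsilon>0$, it is NP-hard to approximate the diversity of two ReLU networks within any multiplicative factor, or within any fixed additive error.*

*Proof.* A multiplicative approximation is zero exactly when $\mathrm{Div}=0$, so it decides satisfiability. For additive error $E$, choose an integer $M$ with $M^2>2E$, and multiply both output weights by $M/t$. The two possible values become $0$ and $M^2$, which the approximation distinguishes. ∎

### 3.2. Relation to previous reductions

**The original proof.** We keep two ideas of Guo et al. (2025), who build on Katz et al. (2017) and Weng et al. (2018). These are to represent negation by a change of sign, and to make the ensemble loss independent of the formula. The other steps are shortened or removed as follows.

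| Step | Guo et al. (2025) | This work |
|---|---|---|
| Inputs | clipped at $\pm\epsilon/r^{1/p}$ | not clipped; same for all $p$ |
| Formula | simulated max and min, $\Theta(s)$ layers | Eqn. (2), three hidden layers |
| Soundness | trace a maximizer back through five maps | one false clause gives $g=0$ |
| Two networks | extra coordinate, two more min gates, a second reduction | $g$ and $-g$ |
| Maxima to analyze in (1) | three | one |

Removing the extra coordinate also avoids a small slip. For finite $p$, the perturbation used to prove their Eqn. (11) has $r+1$ coordinates of magnitude $\epsilon/r^{1/p}$, and so lies outside $\Delta_p^\epsilon$. This can be repaired by replacing $r$ with $r+1$ in their threshold.

**Reductions for verification.** Theorem 3.1 could also be approached by adapting a hardness proof for a single network. The simplest such proofs that we know are those of Sälzer and Lange (2022) and Nguyen (2026). They encode negation as $1-z_j$, so a literal and its negation can both be half true. They therefore need a gadget that excludes fractional inputs, together with an argument for its correctness. This is the step at which they identify a flaw in the reduction of Katz et al. (2017). Their single-output networks are analyzed on the unit cube, and would still have to be adapted to an $l_p$ ball. In Eqn. (2), at most one of $\sigma(z_j)$ and $\sigma(-z_j)$ is nonzero. Soundness therefore holds on all of $\mathbb R^r$, and neither step is needed. Froese et al. (2024) do handle every domain with nonempty interior, but first need a hardness result for a signed cut problem and a conic decomposition of the input.

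The components of Eqn. (2) have precedents. The unit $h_i$ is the disjunction gadget of Katz et al. (2017), applied to rectified literals. Wang et al. (2022) pass literals through an activation to obtain a gap in the maximum of a network on the cube. Stargalla et al. (2025) use a final ReLU, together with a Boolean gadget, to make a network vanish on unsatisfiable formulas. Our contribution is to combine these components with the pair $\pm g$, so that the two cases above are the entire proof.

## 4. Hardness for One Hidden Layer

In Theorem 3.1, as in the original proof, the ensemble loss is known and the individual losses are hard to calculate. The next theorem shows that the reverse can happen, with shallower networks. It is independent of Section 3.

**Theorem 4.1.** *For every $p\in[1,\infty]$ and rational $\epsilon>0$, it is NP-hard to decide whether $\mathrm{Div}=0$ for two ReLU networks with one hidden layer. This holds even when both individual adversarial losses are promised to equal $y^2$.*

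In the construction, the diversity vanishes exactly when the two learners share a worst perturbation. The worst perturbations of the first learner are the vertices of a cube, and those of the second lie on a hyperplane. Deciding whether these sets meet is the Partition problem. The proof is in Appendix A. Unlike that of Theorem 3.1, it uses large integer weights written in binary.

The first learner is a version of the Boolean penalty of Sälzer and Lange (2022) and Nguyen (2026). Czumaj and Sohler (2025) used Partition to prove hardness of deciding whether a network computes the zero function. Perdomo and Singer (2019) showed that jointly attacking an unbounded number of linear classifiers is NP-hard, although each is easy to attack alone.

## 5. Conclusion

The NP-hardness of adversarial ensemble diversity follows from one explicit network and its negative, uniformly over all $l_p$ norms. The same instance rules out efficient approximation unless P = NP. Thus no efficiently computable surrogate, including a first-order one, can approximate the diversity of all ReLU ensembles in the sense of Corollary 3.2. A natural direction for future work is to find conditions on trained networks under which such surrogates are accurate.

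## A. Proof of Theorem 4.1

**Definition A.1** (Partition). Given positive integers $a_1,\dots,a_r$ in binary, decide whether $\langle\boldsymbol a,\boldsymbol\xi\rangle=0$ for some $\boldsymbol\xi\in\{\pm1\}^r$.

This problem is NP-complete (Karp, 1972).

*Proof of Theorem 4.1.* Let $t=\epsilon/r$, $\boldsymbol x=\boldsymbol 0$ and $y=\epsilon\sum_j a_j$, and define

$$
f_1(\boldsymbol z)=\sum_{j=1}^r\big|\,|z_j|-t\,\big|,
\qquad
f_2(\boldsymbol z)=|\langle\boldsymbol a,\boldsymbol z\rangle| .
$$

Both are networks of polynomial size with one hidden layer, because

$$
|u|=\sigma(u)+\sigma(-u)
\quad\text{and}\quad
\big|\,|u|-t\,\big|=|u-t|+|u+t|-|u|-t .
$$

On $\Delta_p^\epsilon$, both $|\delta_j|$ and $t$ lie in $[0,\epsilon]$. Hence $0\le f_1\le r\epsilon\le y$ and $0\le f_2\le y$ there. Each $f\in\{f_1,f_2,\bar f\}$ therefore has adversarial loss $(y-\min_{\Delta_p^\epsilon}f)^2$.

The network $f_1$ vanishes exactly on $\{\pm t\}^r\subseteq\Delta_p^\epsilon$, and $f_2(\boldsymbol 0)=0$. So both individual adversarial losses equal $y^2$, and

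$$
\mathrm{Div}=y^2-(y-\mu)^2,\qquad\text{where }\mu=\min_{\Delta_p^\epsilon}\bar f\in[0,y].
$$

Thus $\mathrm{Div}=0$ if and only if $\mu=0$, that is, if and only if $f_1$ and $f_2$ have a common zero in $\Delta_p^\epsilon$. The common zeros are exactly the points $t\boldsymbol\xi$ with $\boldsymbol\xi\in\{\pm1\}^r$ and $\langle\boldsymbol a,\boldsymbol\xi\rangle=0$. ∎
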